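# How Much Do Large Outliers Help? Statistical Query Lower Bounds and a Reweighted Welsch Estimator for Adversarial Regression

Claude

*Autonomous unpublished manuscript*

## Abstract

Redescending estimators ignore very large outliers, which suggests that such outliers should cause no bias. We study what is really gained when every outlier has size at least $a$. The setting is linear regression with an isotropic sub-Gaussian design and independent noise $\xi$ of unit variance, where an adversary who sees the data shifts a small fraction $\varepsilon$ of the responses. The minimax rate is $\sqrt{p/n}+\varepsilon$ for every $a$, so the bias cannot be removed. The gain is computational.

(a) In high dimension, for Gaussian design and any smooth symmetric noise, statistical query algorithms with polynomially many queries of inverse-polynomial tolerance have error at least of order
$$\varepsilon\sqrt{\log\big(e+\mathbf P(|\xi|\ge a)/\varepsilon\big)}.$$
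A parallel bound holds for low-degree tests.

(b) A polynomial-time redescending estimator, with covariate weights learned from the discarded observations, attains this bound up to the parametric term and a constant shift of $a$. It needs no knowledge of $\varepsilon$, $a$, or the two laws beyond their normalization.

The logarithmic factor therefore disappears at $a\asymp\varepsilon^{-1/\ell}$ over noise laws with $\ell$ bounded moments, and at $a=\sqrt{2\log(1/\varepsilon)}+O(1)$ for Gaussian noise.

## 1 Introduction

A convex loss lets every outlier pull on the fit, however far away it lies. A redescending loss does not, and this is the usual reason for accepting a non-convex objective. It is natural to ask how large the outliers must be before the advantage appears, and how much it is worth.

Hammouda, Ndaoud and Seghouane (2024), hereafter HNS, consider this question for the Welsch estimator when an adversary corrupts $o=\varepsilon n$ responses. For noise with $\ell$ moments, their Proposition 2 has the contamination term $\varepsilon^{1-1/\ell}\sqrt{\log(1/\varepsilon)}$. They attribute the logarithm to the adversary's knowledge of the data. Their Theorem 3 states that the contamination term vanishes when all outliers exceed a level of order $\sqrt{n(p+\log n)}$, at constant confidence, and they note that this level is not optimal.

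We show how far these two statements can be improved. Against an adversary who sees the noise, no outlier size removes the term $\varepsilon$, so the second statement cannot hold as written. Large outliers can instead remove the logarithm from the first. That logarithm is not a statistical necessity, but statistical query algorithms must pay it until the outliers reach roughly the upper $\varepsilon$-quantile of $|\xi|$. Past this dimension-free level, the minimax rate is attained in polynomial time.

### 1.1 Related work

For adversarial responses, convex estimators attain contamination terms of order $\varepsilon$ times a logarithmic factor (Dalalyan and Thompson, 2019; Sasai and Fujisawa, 2020; Minsker et al., 2024). Pensia et al. (2020) exploit the independence of the noise and a centered design to handle heavy tails, as we do. For Gaussian data, regression depth attains $\varepsilon$ with no logarithm, but no efficient algorithm for it is known (Gao, 2020).

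Efficient $O(\varepsilon)$ guarantees are known for Gaussian data under one-sided contamination. See Diakonikolas et al. (2018) and Diakonikolas and Kane (2023) for the mean, and Diakonikolas et al. (2023) for regression in Huber's model. We borrow their observation that one-sided changes cannot cancel in second moments. Our adversary both removes and inserts points, the design and noise laws are unknown, and our sample size has no logarithmic loss.

Two recent papers are close in spirit. Diakonikolas et al. (2026) find an information–computation gap for corrupted responses at errors below $\varepsilon$. Verchand et al. (2026) show that such a gap essentially disappears for missing responses. In both models only a random $\varepsilon$-fraction of the sample is exposed to the adversary. Here the adversary chooses that fraction, and the gap lies above $\varepsilon$.

Our lower bound uses the hidden-direction method of Diakonikolas et al. (2017). They proved the $\varepsilon\sqrt{\log(1/\varepsilon)}$ barrier for the mean by correcting moments on a long interval. Diakonikolas et al. (2019) adapted the method to regression with corrupted covariates. The step from matched conditional moments to query and low-degree bounds is standard (Feldman et al., 2017; Damian et al., 2024). What is new is an instance that leaves the covariates intact and uses only large shifts.

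Finally, covariate weights are classical in bounded-influence regression (Krasker and Welsch, 1982). Cheng et al. (2020) showed that stationary points of a non-convex weighting problem can suffice for robust estimation.

### 1.2 Contributions

- Section 2.1 sets the benchmarks. The minimax rate does not depend on $a$, and the ordinary Welsch estimator misses it by a factor of at least order $\sqrt{\log(1/\varepsilon)}$, however large the outliers are.
- Section 2.2 gives our first main result: statistical query and low-degree lower bounds as a function of $a$, for Gaussian design and every smooth symmetric noise law.
- Section 2.3 gives our second main result: a polynomial-time estimator with a corresponding upper bound, for sub-Gaussian design and noise of unit variance.

Section 3 evaluates both bounds for heavy-tailed and Gaussian noise. The Supplementary Material contains the proofs. The computational lower bounds are unconditional within the two stated models. For general polynomial-time algorithms they are evidence only.

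### 1.3 Adversarial contamination with large outliers

We observe $(X_i,Y_i)\in\mathbf R^p\times\mathbf R$, where
$$Y_i=X_i^\top\beta^*+\theta_i+\xi_i,\qquad i=1,\dots,n.$$
The pairs $(X_i,\xi_i)$ are i.i.d., and $\xi_i$ is independent of $X_i$. As in HNS, the adversary chooses $\theta$ after seeing $\beta^*$ and all these pairs. We let it randomize, which does not change the worst case for a given estimator.

### 1.4 Notations

Constants $C,c$ are absolute unless stated otherwise. The norm $\|\cdot\|$ is Euclidean for vectors and spectral for matrices. For $y\in\mathbf R^n$, put $\bar y=\frac1n\sum y_i$ and $\|y\|_n^2=\frac1n\sum y_i^2$. Functions act on vectors entrywise. The support of $\theta$ is $O$. The variable $Z$ is standard normal with density $\varphi$, and $h_j$ are its orthonormal Hermite polynomials. For $\delta\in(0,1)$ we write
$$\varepsilon=\frac on,\qquad r=\sqrt{\frac{p+\log(1/\delta)}n},\qquad \rho(a)=\mathbf P(|\xi|\ge a),\qquad \Lambda(x)=\log\Big(e+\frac x\varepsilon\Big).$$

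## 2 On the value of large outliers

The upper bounds use three assumptions.

**Assumption 1.** The vector $\theta$ has at most $o$ nonzero entries, where $o\ge1$. Each has absolute value at least $a\ge0$.

**Assumption 2.** The $X_i$ are centered and isotropic, and $\mathbf Ee^{u^\top X_i}\le e^{\|u\|^2/2}$ for all $u$.

**Assumption 3.** The noise is centered with unit variance.

The lower bounds hold in the following special case, even when the noise law is known.

**Assumption 4.** The $X_i$ are $\mathcal N(0,\mathrm I_p)$. The noise has unit variance and a symmetric $C^2$ density $f$ with $\|f'\|_1+\|f''\|_1\le F$.

### 2.1 On the statistical limit

**Proposition 1.** *Let $a\ge0$ be arbitrary.*

*(i) Under Assumption 4, for every estimator there are $\beta^*$ and an adversary obeying Assumption 1 such that $\|\hat\beta-\beta^*\|\ge\varepsilon/(8F)$ with probability at least $2/5$.*

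*(ii) Under Assumptions 1–3, if $n\ge C(o+p+\log(1/\delta))$, some estimator of unrestricted running time satisfies $\|\hat\beta-\beta^*\|\le C(r+\varepsilon)$ with probability at least $1-\delta$.*

These are variants of the two-point argument of Chen et al. (2018) and the depth bound of Gao (2020). Together with the classical bound without outliers, they give the minimax rate $\sqrt{p/n}+\varepsilon$ at constant confidence.

**Remark 1.** Take $p=1$, $\delta=0.1$, Gaussian data, and $o$ a small multiple of $n$. Theorem 3 of HNS would give error $O(n^{-1/2})$ for large $a$, contrary to (i). Its proof treats the noise on the uncorrupted observations as independent of the design. The adversary's choice of $O$ destroys that independence.

The Welsch objective at temperature $\tau$ is $\sum_i\big(1-e^{-\tau(Y_i-X_i^\top\beta)^2/2}\big)$. It does not reach the benchmark.

**Proposition 2.** *Let the design and noise be standard Gaussian. Fix $p$ and $\varepsilon\le1/10$, and let $n\to\infty$ with $o=\lfloor\varepsilon n\rfloor$. For any sizes $a_n$ and any bounded temperatures $\tau_n>0$, some adversary obeying Assumption 1 has the following effect. With probability tending to one, the Welsch objective has no stationary point within $c\,\varepsilon\sqrt{\log(1/\varepsilon)}$ of $\beta^*$.*

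### 2.2 Computational lower bound

Call a law *admissible for $\beta^*$* if it is the law of $(X,X^\top\beta^*+\theta+\xi)$, where $\theta$ may depend on $(X,\xi)$ and
$$|\theta|\in\{0\}\cup[a,\infty),\qquad \mathbf P(\theta\ne0)\le\varepsilon/2 .$$
By Chernoff's bound, an i.i.d. sample from such a law obeys Assumption 1 with probability at least $1-e^{-o/6}$.

A *statistical query algorithm* with tolerance $t$ accesses a law $P$ by submitting functions $\chi(x,y)\in[-1,1]$. Each answer is a number within $t$ of $\mathbf E_P\chi$. The queries may be adaptive and randomized.

**Theorem 1.** *Let Assumption 4 hold and let $K\ge1$ be an integer. There are $c_F>0$ depending only on $F$, and $\varepsilon_0,p_0$ depending only on $(K,F)$, with the following property. Suppose $\varepsilon\le\varepsilon_0$, $p\ge p_0$ and $\Lambda(\rho(a))\ge128K^2$. Put*
$$\mu=\frac{c_F}{K}\,\varepsilon\sqrt{\log\Big(e+\frac{\rho(a)}\varepsilon\Big)}.$$
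*Then there are laws $P_v$ admissible for $\mu v$, indexed by unit vectors $v$, and a law $P_0$ admissible for $0$, such that:*

*(a) For every algorithm making at most $e^{p^{1/3}}$ queries of tolerance $p^{-K}$, there are $v$ and valid answers for $P_v$ under which $\|\hat\beta-\mu v\|\ge\mu/2$ with probability at least $0.9$.*

*(b) Let $n\le p^K$ and let $v$ be uniform on the sphere. Let $H\in L^2(P_0^n)$ be a polynomial of degree at most $\sqrt p$ in the covariates, with coefficients that are arbitrary functions of the responses. Then*
$$\big|\mathbf E_v\mathbf E_{P_v^n}H-\mathbf E_{P_0^n}H\big|\le Cp^{-1/16}\sqrt{\operatorname{Var}_{P_0^n}H}.$$

**Remark 2.** The proof of Proposition 1(i) produces a single law that is admissible for two parameters at distance $\varepsilon/(4F)$. This covers the case $\Lambda(\rho(a))<128K^2$. Thus, for every $a$, the algorithms in (a) have worst-case error at least $c_{K,F}\,\varepsilon\sqrt{\Lambda(\rho(a))}$ with probability at least $1/2$.

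The tail probability $\rho(a)$ enters because the tails of the noise can act as a relay. To move a residual a short distance, the adversary sends it far into a tail and brings a genuine tail observation to the target. All the shifts are large, yet the tails look unchanged. At each covariate value, the relay can carry mass of order $\rho(a)$. The adversary can therefore concentrate its budget on a set of covariates of probability about $\varepsilon/\rho(a)$. Such a set can lie at distance of order $\sqrt{\log(\rho(a)/\varepsilon)}$ along a hidden direction.

### 2.3 Non-asymptotic upper bound

When the relay is unavailable, the bulk of the residuals can only lose points. Losses concentrated in one direction then show up in the covariates of the observations with large residuals. Our estimator uses those covariates to decide which directions to downweight in the whole sample.

Let $\tau$ be a small absolute constant. Let $\kappa$ be the Welsch weight or the Tukey weight,
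$$\kappa(x)=e^{-\tau x^2/2}\quad\text{or}\quad\kappa(x)=(1-\tau x^2)_+^2,$$
and let $\psi(x)=x\kappa(x)$ be the associated score. Put $\mathcal A=\{A\succeq0:\operatorname{tr}A\le\tau\}$.

> **Algorithm 1: Redescending regression with learned covariate weights.**
>
> Start from a least absolute deviation (LAD) estimator $\beta$. Repeat the following $\lceil\log_2n\rceil$ times, then return $\hat\beta=\beta$.
>
> 1. Compute $R_i=Y_i-X_i^\top\beta$ and form
> $$\Phi(A)=\frac1n\sum_i\big(\overline{\kappa(R)}-\kappa(R_i)\big)\log(1+X_i^\top AX_i).$$
> 2. By Frank–Wolfe ascent, find $A\in\mathcal A$ such that $\max_{A'\in\mathcal A}\langle A'-A,\nabla\Phi(A)\rangle\le1/n$.
> 3. Update
> $$\beta\leftarrow\beta+\frac1n\sum_i\frac{\psi(R_i)-\overline{\psi(R)}}{1+X_i^\top AX_i}\,X_i .$$

The function $\Phi$ need not be concave. Any approximate stationary point will do.

**Theorem 2.** *There are absolute constants $\tau,C>0$ such that the following holds under Assumptions 1–3. If $n\ge C(o+p+\log(1/\delta))$, then with probability at least $1-\delta$, Algorithm 1 runs in polynomial time and*
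$$\|\hat\beta-\beta^*\|\le C\left(\sqrt{\frac{p+\log(1/\delta)}n}+\varepsilon\sqrt{\log\Big(e+\frac{\rho_\kappa(a)}\varepsilon\Big)}\right),$$
*where $\rho_\kappa(a)=\mathbf E\,\kappa\big((a-|\xi|)_+\big)$.*

For the Tukey weight, $\rho_\kappa(a)\le\rho\big((a-\tau^{-1/2})_+\big)$. For fixed $K$ and $F$, the contamination terms of Theorems 1 and 2 thus agree up to a constant factor and a constant shift of $a$. For either weight, the error is $O(r+\varepsilon)$ as soon as $\rho_\kappa(a)\le\varepsilon$.

## 3 Examples

### 3.1 Heavy-tailed noise

We first take the moment classes used by HNS.

**Corollary 1.** *Fix $2\le\ell<\infty$ and $M\ge1+\sqrt\ell$, and consider noise satisfying Assumption 3 and $\mathbf E|\xi|^\ell\le M^\ell$. For $a\ge0$, put*
$$b(a)=\varepsilon\sqrt{\log\Big(e+\frac1{\varepsilon(1+a)^\ell}\Big)} .$$

*(i) Under the hypotheses of Theorem 2, Algorithm 1 with either weight has error at most $C_{\ell,M}(r+b(a))$ with probability at least $1-\delta$.*

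*(ii) Let the design be Gaussian, $\varepsilon\le\varepsilon_0(K)$ and $p\ge p_0(K)$. For each $a$, some noise law in the class forces every algorithm of Theorem 1(a) to have worst-case error at least $c_{K,\ell}\,b(a)$ with probability at least $1/2$.*

The critical size is therefore $(n/o)^{1/\ell}$. It is a constant when the contamination fraction is fixed.

### 3.2 Gaussian noise

**Corollary 2.** *Let the noise be standard Gaussian and $a_*=\sqrt{2\log(1/\varepsilon)}$. With the Tukey weight, both conclusions of Corollary 1 hold for this noise law, with*
$$b(a)=\begin{cases}\varepsilon\sqrt{a_*^2-a^2},&0\le a\le a_*-1,\\ \varepsilon,&a\ge a_*+\tau^{-1/2}.\end{cases}$$

The contamination term falls from order $\varepsilon\log^{1/4}(1/\varepsilon)$ to order $\varepsilon$ across a window of constant width. We do not determine it inside that window.

---

# Supplementary Material

## A Technical results

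The first two lemmas serve the lower bound.

**Lemma 1 (Relay).** *Let $P$ be the law of a symmetric $\xi$, and let $Q$ satisfy $d:=\mathrm{TV}(P,Q)\le\rho(a)/4$. There is a random $\theta$ such that $\xi+\theta\sim Q$, $|\theta|\in\{0\}\cup[a,\infty)$ and $\mathbf P(\theta\ne0)\le3d$.*

*Proof.* If $a=0$ or $d=0$, use a maximal coupling. Otherwise let $S=P\wedge Q$, and write $P=S+dP'$ and $Q=S+dQ'$.

Each of $[a,\infty)$ and $(-\infty,-a]$ has $S$-mass at least $\rho(a)/2-d\ge d$. Let $S_+$ and $S_-$ be the normalized restrictions of $S$ to these half-lines. Then $S'=S-dS_+-dS_-$ is a nonnegative measure.

Draw $x\sim P'$, $y\sim Q'$ and $t_\pm\sim S_\pm$ independently. Match the triple $(x,t_+,t_-)$ to the triple $(y,t_+,t_-)$ as follows.

- If $x,y\ge0$, use $x\mapsto t_-$, $t_-\mapsto y$, $t_+\mapsto t_+$.
- If $x\ge0>y$, use $x\mapsto t_-$, $t_-\mapsto t_+$, $t_+\mapsto y$.
- If $x<0$, use the mirror images of these rules.

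Every nonzero move has length at least $a$. Give each of the three pairs mass $d$, average over the draws, and add the diagonal coupling of $S'$. The marginals are $P$ and $Q$, and the off-diagonal mass is at most $3d$. ∎

The construction is explicit, so it is measurable in any parameter on which $Q$ depends measurably.

**Lemma 2.** *Let $1\le k\le L$ with $k$ an integer. There is a function $g$ such that $\mathbf E[(Z-g(Z))Q(Z)]=0$ for all polynomials $Q$ of degree at most $k$, and*
$$\mathbf E|g(Z)|\le Ck/L,\qquad\|g\|_\infty\le Cke^{L^2/2}.$$

*Proof.* Normalize $Q$ so that $\max_{[-L,L]}|Q|=1$. Bernstein's polynomial inequality gives $|Q'|\le2k/L$ on $[-L/2,L/2]$. Outside this interval, Chebyshev's growth bound gives
$$|Q'(x)|\le\frac{2k}L\Big(\frac{4|x|}L\Big)^k\le\frac{2k}Le^{4|x|}.$$
Hence $|\mathbf E[ZQ(Z)]|=|\mathbf EQ'(Z)|\le C_1k/L$.

Markov's polynomial inequality gives $|Q'|\le k^2/L$ on $[-L,L]$. So $|Q|\ge1/2$ on a subinterval of length $L/(2k^2)$. Let $\mathcal B$ be the set of functions $u$ on $[-L,L]$ with $\|u\|_1\le1$ and $\|u\|_\infty\le2k^2/L$. Then $\sup_{u\in\mathcal B}\int uQ\ge1/2$.

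The set $\mathcal B$ is convex and weakly compact in $L^2$. By separation in the dual of the polynomial space, some $u\in(2C_1k/L)\mathcal B$ satisfies $\int uQ=\mathbf E[ZQ(Z)]$ for all $Q$. Take $g=u/\varphi$, extended by zero. ∎

The remaining lemmas serve the upper bounds. For $\tau\le1/4$, both weights $\kappa$ are even, $1$-Lipschitz, nonincreasing on $[0,\infty)$, and valued in $[0,1]$. Direct calculation gives
$$\psi^2\le\kappa/\tau,\qquad0\le1-\psi'(x)\le\min(2,4\sqrt\tau|x|).\tag{A.1}$$
For $A\in\mathcal A$, put $w_i=(1+X_i^\top AX_i)^{-1}$. For $y\in\mathbf R^n$, define the scalar, vector and matrix
$$T_A^j(y)=\frac1n\sum_iw_i(y_i-\bar y)X_i^{\otimes j},\qquad j=0,1,2.$$
These are linear in $y$. Let $\hat\Sigma=\frac1n\sum X_iX_i^\top$.

We use Hoeffding's and Bernstein's inequalities and nets (Vershynin, 2018), as well as symmetrization and contraction (Ledoux and Talagrand, 1991). We also use Talagrand's inequality in the following form (Bousquet, 2002). Let $W$ be the largest absolute empirical mean over a separable class of centered functions, bounded by $U$ and of variance at most $\sigma^2$. Then, with probability at least $1-e^{-t}$,
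$$W\le2\mathbf EW+C\big(\sigma\sqrt{t/n}+Ut/n\big).$$

**Lemma 3.** *Let Assumptions 1–3 hold, with $\tau\le1/4$ and $r,\varepsilon\le c$. With probability at least $1-\delta$, the following statements hold, with constants that do not depend on $\tau$.*

*(a) $\|\hat\Sigma-\mathrm I_p\|+\|\frac1n\sum X_i\|\le Cr$, so that $\|\hat\Sigma\|\le2$. Also $\frac1n\sum\min(1,\tau\xi_i^2)\le\tau+Cr$.*

*(b) $\|\frac1n\sum\omega_iX_iX_i^\top\|\le C(\|\omega\|_n+r)$ for all $\omega\in[-3,3]^n$.*

*(c) $\|T_A^j(y)\|\le Cr$ for all $A\in\mathcal A$, $j\in\{0,1,2\}$ and $y\in\{\kappa(\xi),\sqrt\tau\psi(\xi)\}$.*

*(d) $\|\frac1n\sum_{i\in S}\kappa((a-|\xi_i|)_+)X_iX_i^\top\|\le C\big(\varepsilon\Lambda(\rho_\kappa(a))+r\big)$ for all $S$ with $|S|\le o$.*

*(e) Every LAD estimator lies within an absolute constant $C_0$ of $\beta^*$.*

*Proof.* Fix a $1/4$-net of the sphere with at most $9^p$ points. The norm of a vector or symmetric matrix is at most twice the largest absolute value of its linear or quadratic form on the net. We apply a bounded number of inequalities per net point, each at level $t=10nr^2$. A union bound then gives total failure probability at most $\delta$.

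Part (a) is standard. For the other parts, fix $v$ in the net and put $z_i=(v^\top X_i)^j$. Let $\tilde z_i$ be $z_i$ clipped to $[-1/r,1/r]$. The variable $|z_i-\tilde z_i|$ is sub-exponential with mean at most $r\mathbf Ez_i^2$. The variable $\tilde z_i^2$ is at most $r^{-2}$ and has bounded mean and variance. Bernstein's inequality gives
$$\frac1n\sum|z_i-\tilde z_i|\le Cr,\qquad\|\tilde z\|_n\le C.\tag{A.2}$$

(b) Take $j=2$ in (A.2) and apply Cauchy–Schwarz.

(c) Subtracting $\mathbf Ey_1$ from every $y_i$ does not change $T^j_A(y)$. We may thus assume that the $y_i$ are centered, bounded by $2$, and independent of the design. Let $W=\sup_A|\frac1n\sum y_i\tilde z_iw_i|$.

The quantity $\tilde z_i(w_i-1)$ is a $1$-Lipschitz function of $|\tilde z_i|X_i^\top AX_i$ that vanishes at zero. With independent signs $\sigma_i$, symmetrization and contraction give
$$\mathbf EW\le\frac C{\sqrt n}+C\,\mathbf E\Big\|\frac1n\sum\sigma_i|\tilde z_i|X_iX_i^\top\Big\|.$$
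For a unit vector $u$ and an integer $m\ge2$,
$$\mathbf E\big|\tilde z_i(u^\top X_i)^2\big|^m\le r^{2-m}\,\mathbf E\big[z_i^2(u^\top X_i)^{2m}\big]\le m!\,C^mr^{2-m}.$$
Bernstein's inequality and a net in $u$ bound the expected norm by $C(\sqrt{p/n}+p/(nr))\le Cr$. Talagrand's inequality with $U=2/r$ and $\sigma\le C$ now gives $W\le Cr$.

By (A.2) and the net in $v$, we obtain $\|\frac1n\sum w_iy_iX_i^{\otimes j}\|\le Cr$ for all $A$. The case $j=0$, $A=0$ gives $|\bar y|\le Cr$. Since $\|\frac1n\sum w_iX_i^{\otimes j}\|\le2$, part (c) follows.

(d) Take $j=2$, $\omega_i=\kappa((a-|\xi_i|)_+)$ and $s=2\Lambda(\rho_\kappa(a))$. Then
$$\frac1n\sum_{i\in S}\omega_iz_i\le\varepsilon s+\frac1n\sum_{i=1}^n\omega_i(z_i-s)_+ .$$
The last summands are sub-exponential. By independence, their mean is at most $4\rho_\kappa(a)e^{-s/2}\le4\varepsilon$. Apply Bernstein's inequality.

(e) For any unit $v$, let $S=\{i:|v^\top X_i|>1/2\}$. By (a) and (b),
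$$\tfrac12\le\frac1n\sum_{i\in S}(v^\top X_i)^2\le C\big(\sqrt{|S|/n}+r\big).$$
So $|S|\ge cn$, and $\frac1n\sum|v^\top X_i|\ge c_0$ for an absolute $c_0>0$.

For a constant $M_0$, let $S'=O\cup\{i:|\xi_i|>M_0\}$. Hoeffding's inequality gives $|S'|/n\le\varepsilon+M_0^{-2}+Cr$. Comparing the LAD objective at a minimizer $\beta^*+\Delta$ with its value at $\beta^*$, we get
$$2M_0\ge\frac1n\sum_i|X_i^\top\Delta|-\frac2n\sum_{i\in S'}|X_i^\top\Delta|\ge\Big(c_0-2\sqrt{2|S'|/n}\Big)\|\Delta\|.$$
The last bracket is at least $c_0/2$ when $M_0$ is large and $r,\varepsilon$ are small. ∎

**Lemma 4.** *There is an absolute $\tau\in(0,1/4]$ such that the following holds on the event of Lemma 3, for $r,\varepsilon\le c$. Let $A\in\mathcal A$, $\beta=\beta^*+\Delta$ with $\|\Delta\|\le2C_0$, and $R_i=Y_i-X_i^\top\beta$. Then*
$$\|T_A^1(\psi(R))+\Delta-V_A\|\le\tfrac14\|\Delta\|+C(r+\varepsilon),$$
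*where*
$$V_A=\frac1n\sum_{i\in O}w_i\big(\psi(\xi_i+\theta_i)-\psi(\xi_i)\big)X_i .$$

*Proof.* Put $u_i=X_i^\top\Delta$ and $y=\psi(R)-\psi(\xi+\theta)$. By (A.1), $y_i=-(1-\omega_i)u_i$ with $0\le\omega_i\le2$, and $\omega_i\le4\sqrt\tau(|\xi_i|+|u_i|)$ for $i\notin O$. Lemma 3(a) gives
$$\|\omega\|_n^2\le C(\tau+\varepsilon+r),\qquad\|1-w\|_n^2\le\langle A,\hat\Sigma\rangle\le2\tau .$$
We have the identity
$$T_A^1(y)+\Delta=(\mathrm I_p-\hat\Sigma)\Delta+\frac1n\sum(1-w_i+w_i\omega_i)X_iX_i^\top\Delta-\bar y\,\frac1n\sum w_iX_i .$$
Here $|\bar y|\le\sqrt2\|\Delta\|$ and $\|\frac1n\sum w_iX_i\|\le Cr+\sqrt2\|1-w\|_n$. By Lemma 3(a,b), the right side has norm at most $C\sqrt{\tau+\varepsilon+r}\,\|\Delta\|$, with $C$ independent of $\tau$. Fix $\tau$ and $c$ so that this is at most $\|\Delta\|/4$. From now on $\tau$ is absorbed into the constants.

The vector $\psi(\xi+\theta)-\psi(\xi)$ is bounded and supported on $O$. Its image under $T_A^1$ is therefore within $C\varepsilon$ of $V_A$. Finally, $\|T_A^1(\psi(\xi))\|\le Cr$ by Lemma 3(c). ∎

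## B Proof of Proposition 1

(i) Compare $\beta^*=0$ with $\beta^*=(\mu,0,\dots,0)$, where $\mu=\varepsilon/(4F)$. Given $X_i$, couple the two clean responses $Y_i^0,Y_i^1$ maximally, independently over $i$. Since $\mathrm{TV}(f,f(\cdot-t))\le F|t|/2$, they differ with probability at most $\varepsilon/8$.

Where they differ, both adversaries report $|Y_i^0|+|Y_i^1|+a$. This is a shift of at least $a$ from either response. Each adversary can simulate the other response from the coupling. The resulting law of one observation is the same under both parameters and is admissible for both.

If more than $o$ pairs differ, the adversaries do nothing. By Markov's inequality, this has probability at most $1/8$. Otherwise the two data sets coincide. Under one of the two parameters, the error is thus at least $\mu/2$ with probability at least $7/16$.

(ii) Work on the event of Lemma 3. Over the ball of radius $C_0$ around the LAD estimator, minimize
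$$J(\beta)=\sup_{\|v\|=1}\big|v^\top T^1_{\tau vv^\top}(\psi(R))\big|.$$
This ball contains $\beta^*$ and lies within $2C_0$ of it. For $A=\tau vv^\top$ we have $|w_iv^\top X_i|\le\tau^{-1/2}$, so $|v^\top V_A|\le C\varepsilon$. Lemma 4 gives $J(\beta^*)\le C(r+\varepsilon)$. With $v=\Delta/\|\Delta\|$, it also gives $J(\beta)\ge\frac34\|\Delta\|-C(r+\varepsilon)$. The claim follows. ∎

## C Proof of Proposition 2

Choose $L$ with $\mathbf P(Z>L)=2\varepsilon$, so that $L\ge c\sqrt{\log(1/\varepsilon)}$. Let $\varphi_1$ be the density of $\mathcal N(1,1/2)$. Then $\varphi_1/\varphi\le\sqrt2\,e<4$.

The adversary selects each $i$ independently with probability $\mathbf 1\{X_{i1}>L\}\,\varphi_1(\xi_i)/(4\varphi(\xi_i))$. The selected fraction tends to $\varepsilon/2$, so the budget is respected with probability tending to one. If it is exceeded, the adversary does nothing. Otherwise it shifts the selected responses by more than $a_n$. It takes the shifts so large that these points contribute at most $1/n$ to the average score, uniformly over $\|\Delta\|\le\varepsilon L/10$.

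Let $\psi_\tau(x)=xe^{-\tau x^2/2}$ and $u=X_1^\top\Delta$. By the uniform law of large numbers, the first coordinate of the remaining score converges to
$$S(\tau,\Delta)=\mathbf E[X_{11}\psi_\tau(Z-u)]-\tfrac14\mathbf E\big[X_{11}\mathbf 1\{X_{11}>L\}\psi_\tau(1-u+Z/\sqrt2)\big],$$
where $Z$ is independent of $X_1$. The convergence is uniform over this ball and over $\tau\in[0,\sup_n\tau_n]$. A Gaussian integral gives
$$\mathbf E\psi_\tau(m+sZ)=\frac m{(1+\tau s^2)^{3/2}}\exp\Big(-\frac{\tau m^2}{2(1+\tau s^2)}\Big).$$
The map $m\mapsto me^{-\tau m^2/(2+\tau)}$ is $1$-Lipschitz and is at least $1/e$ at $m=1$. Since $\mathbf E|X_{11}u|\le\|\Delta\|$, on the ball we have
$$(1+\tau/2)^{3/2}S(\tau,\Delta)\le\frac54\|\Delta\|-\frac{\varepsilon L}{2e}\le-\frac{\varepsilon L}{20}.$$
With probability tending to one, the score therefore has no zero there. ∎

## D Proof of Theorem 1

Write $\rho=\rho(a)$ and $\Lambda=\Lambda(\rho)$. Put $k=8K$ and $L=\sqrt{\Lambda/2}$, so that $L\ge k$. Take $g$ from Lemma 2, and let $\mu=c_1\varepsilon L/k$, where $c_1\le1$ will depend only on $F$.

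Since $\Lambda\ge128$, we have $\varepsilon\le\rho$ and $\varepsilon e^\Lambda\le2\rho$. Also $Le^{L^2/2}\le Ce^{\Lambda/3}$. It follows that
$$\mu\,\mathbf E|g(Z)|\le Cc_1\varepsilon,\qquad\mu(1+\|g\|_\infty)\le Cc_1\varepsilon e^{\Lambda/3}\le Cc_1\min(\rho,\varepsilon^{2/3}).\tag{D.1}$$
Below, $C'$ denotes constants depending only on $(K,F)$.

**Matching the moments.** Let $m(z)=\mu(z-g(z))$. Then $\mathbf E[h_j(Z)m(Z)]=0$ for $0\le j\le k$, and $(\mathbf Em(Z)^4)^{1/2}\le C\varepsilon^{4/3}$. Define
$$f_j(y)=\mathbf E\big[h_j(Z)f(y-m(Z))\big].$$
Taylor's formula gives $\|f(\cdot-t)-f+tf'\|_1\le Ft^2/2$. Therefore
$$\|f_0-f\|_1\le C'\varepsilon^{4/3},\qquad\|f_j\|_1\le C'\varepsilon^{4/3}\quad(1\le j\le k).$$
Moreover, $\int f_j=0$ for $j\ge1$.

The functions $h_1,\dots,h_k$ are linearly independent on $[-1,1]$. So there are functions $b_1,\dots,b_k$, bounded by some $\Gamma=\Gamma(k)$, with $\mathbf E[b_j(Z)h_l(Z)]=\mathbf 1\{j=l\}$ for $1\le j,l\le k$. Put $\gamma=\Gamma\sum_{j=1}^k\|f_j\|_1\le C'\varepsilon^{4/3}$ and
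$$q(y\mid z)=\frac1{1+\gamma}\Big(f(y-m(z))+\sum_{j=1}^k\big(\Gamma|f_j(y)|-b_j(z)f_j(y)\big)\Big).$$
This is a probability density in $y$ for every $z$. By construction,
$$\mathbf E\big[h_l(Z)\,q(y\mid Z)\big]=0\qquad\text{for all }y\text{ and }1\le l\le k.\tag{D.2}$$

Under $P_v$, let $X$ be standard Gaussian and let $Y$ have conditional density $q(\cdot\mid v^\top X)$. Under $P_0$, let $Y$ be independent of $X$ with density $q_0=\mathbf Eq(\cdot\mid Z)$.

**Admissibility.** We have
$$d(z):=\mathrm{TV}\big(q(\cdot\mid z),f(\cdot-\mu z)\big)\le\gamma+F\mu|g(z)|.$$
By (D.1), we can choose $c_1$ and then $\varepsilon_0$ so that $\sup_zd(z)\le\rho/4$ and $\mathbf Ed(Z)\le\varepsilon/6$. Apply Lemma 1, conditionally on $X$, to the law of $Y-\mu v^\top X$. This shows that $P_v$ is admissible for $\mu v$. Similarly, $\mathrm{TV}(q_0,f)\le C'\varepsilon^{4/3}\le\varepsilon/6\le\rho/4$, so $P_0$ is admissible for $0$.

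**Statistical queries.** Since $\|f\|_\infty\le F$, we have $q\le C'$. Also $\int(1+y^2)|f_j(y)|\,dy\le\mathbf E[|h_j(Z)|(2+m(Z)^2)]\le C$. Hence
$$\int(1+y^2)\,\mathbf E\big[q(y\mid Z)^2\big]\,dy\le C'.$$
Let $D_v(x,y)=q(y\mid v^\top x)-q_0(y)$. Recall that $\mathbf E[h_j(u^\top X)h_l(v^\top X)]=(u^\top v)^j\mathbf 1\{j=l\}$ for unit $u,v$. With (D.2), this gives
$$\big|\mathbf E[D_u(X,y)D_v(X,y)]\big|\le|u^\top v|^{k+1}\,\mathbf E\big[q(y\mid Z)^2\big].$$

Two independent uniform unit vectors satisfy $|u^\top v|>p^{-1/4}$ with probability at most $2e^{-\sqrt p/2}$. For large $p$, there is thus a set $\mathcal V$ of at least $e^{\sqrt p/5}$ unit vectors with $|u^\top v|\le p^{-1/4}$ for all distinct pairs.

Fix a query $\chi$, and suppose $|\mathbf E_{P_v}\chi-\mathbf E_{P_0}\chi|>p^{-K}$ for $s$ members of $\mathcal V$. Sum over these members with suitable signs, and apply Cauchy–Schwarz with weight $1+y^2$:
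$$s^2p^{-2K}\le\Big(\int\mathbf E\Big|\sum_v\pm D_v(X,y)\Big|\,dy\Big)^2\le C'\big(s+s^2p^{-2K-1/4}\big).$$
For large $p$, this forces $s\le2C'p^{2K}$.

Let the oracle answer $\mathbf E_{P_0}\chi$ whenever that answer is valid. Fix the algorithm's random seed and consider the run in which every answer is $\mathbf E_{P_0}\chi$. This is the actual run for all but $2C'p^{2K}e^{p^{1/3}}$ members of $\mathcal V$. Its output is within $\mu/2$ of $\mu v$ for at most one $v\in\mathcal V$. So for $p\ge p_0$ the algorithm succeeds on at most a tenth of $\mathcal V$. Averaging over the seed proves (a).

**Low-degree tests.** Let $\zeta_j(y)=\mathbf E_{P_v}[h_j(v^\top X)\mid Y=y]$ and $\lambda_j=\mathbf E\zeta_j(Y)^2$. Then $\lambda_0=1$, and $\lambda_j\le1$ by Jensen's inequality. By (D.2), $\lambda_1=\dots=\lambda_k=0$.

Expand the likelihood ratio in Hermite polynomials, conditionally on the responses. This gives $\mathbf E_v\mathbf E_{P_v^n}H=\mathbf E_{P_0^n}[H\mathcal L]$, where
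$$\mathcal L=\mathbf E_v\sum_{\alpha\in\mathbf N^n,\ |\alpha|\le\sqrt p}\ \prod_i\zeta_{\alpha_i}(Y_i)\,h_{\alpha_i}(v^\top X_i).$$
Let $N_l$ be the coefficient of $x^l$ in $(\sum_j\lambda_jx^j)^n$. For independent uniform $u,v$,
$$\mathbf E_{P_0^n}(\mathcal L-1)^2=\sum_{1\le l\le\sqrt p}N_l\,\mathbf E(u^\top v)^l .$$
At $x=\frac12n^{-1/(k+1)}$ we have $\sum_j\lambda_jx^j\le1+1/n$. Hence $N_l\le ex^{-l}\le e(2p^{1/8})^l$. Also $0\le\mathbf E(u^\top v)^l\le(l/p)^{l/2}\le p^{-l/4}$. The sum is therefore at most $Cp^{-1/8}$ for large $p$, and Cauchy–Schwarz proves (b). ∎

## E Proof of Theorem 2

We work on the event of Lemma 3 and write $\Lambda=\Lambda(\rho_\kappa(a))$. Consider an iteration that starts at $\beta=\beta^*+\Delta$ with $\|\Delta\|\le C_0$, and let $A$ be the matrix found in step 2. Put
$$d_i=\kappa(\xi_i)-\kappa(\xi_i+\theta_i).$$
This is the weight that observation $i$ loses through corruption. The vector $d$ is supported on $O$, and $|d_i|\le1$.

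**Stationarity controls the lost weight.** We have $\nabla\Phi(A)=-T_A^2(\kappa(R))$. Since $w_iX_i^\top AX_i=1-w_i$ and the coefficients of $\Phi$ sum to zero, we also have $\langle A,\nabla\Phi(A)\rangle=T_A^0(\kappa(R))$. Taking $A'=\tau vv^\top$ in step 2, for all unit $v$, gives
$$-\tau\,T_A^2(\kappa(R))\preceq\big(T_A^0(\kappa(R))+1/n\big)\mathrm I_p.\tag{E.1}$$

Write $\kappa(R)=\kappa(\xi)-d+s$, where $|s_i|\le\min(1,|X_i^\top\Delta|)$. For $j=0,2$, Lemma 3(a–c) gives
$$\|T_A^j(\kappa(\xi))\|+\|T_A^j(s)\|\le C(r+\|\Delta\|).$$
Moreover, $|T_A^0(d)|\le2\varepsilon$, $|\bar d|\le\varepsilon$ and $1/n\le r$. Substituting in (E.1), we obtain
$$\frac1n\sum_{i\in O}w_id_iX_iX_i^\top\preceq C(\varepsilon+r+\|\Delta\|)\,\mathrm I_p.\tag{E.2}$$

**The lost weight controls the bias.** For $i\in O$ we have $|\xi_i+\theta_i|\ge(a-|\xi_i|)_+$. This is the only place where the size of the outliers is used. By (A.1),
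$$\big(\psi(\xi_i+\theta_i)-\psi(\xi_i)\big)^2\le\frac2\tau\big(\kappa(\xi_i)+\kappa(\xi_i+\theta_i)\big)\le\frac2\tau\Big(d_i+2\kappa\big((a-|\xi_i|)_+\big)\Big).$$
Let $v$ be a unit vector. Cauchy–Schwarz over $O$, the bound $w_i\le1$, (E.2) and Lemma 3(d) give
$$(v^\top V_A)^2\le\frac\varepsilon n\sum_{i\in O}w_i\big(\psi(\xi_i+\theta_i)-\psi(\xi_i)\big)^2(v^\top X_i)^2\le C\varepsilon\big(\varepsilon\Lambda+r+\|\Delta\|\big).$$
By the arithmetic–geometric mean inequality,
$$\|V_A\|\le\tfrac14\|\Delta\|+C(r+\varepsilon\sqrt\Lambda).$$

**Final bound.** The next error vector is $\Delta'=\Delta+T_A^1(\psi(R))$. Lemma 4 yields
$$\|\Delta'\|\le\tfrac12\|\Delta\|+C(r+\varepsilon\sqrt\Lambda).$$
Since $\Lambda\le\log(e+1/\varepsilon)$, the last term is at most $C_0/2$ when the constant in the sample size condition is large. By Lemma 3(e) and induction, all iterates stay within $C_0$ of $\beta^*$. After $\lceil\log_2n\rceil$ iterations, the error is at most $C_0/n+2C(r+\varepsilon\sqrt\Lambda)$, which is the claimed bound.

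**Running time.** The LAD estimator is a linear program. In step 2, a linear function on $\mathcal A$ is maximized at $0$ or at $\tau vv^\top$, where $v$ is a top eigenvector. An approximate eigenvector computation therefore either certifies the stopping rule or finds $A'$ with $\langle A'-A,\nabla\Phi(A)\rangle\ge1/(2n)$.

Since $\|X_i\|^2\le n\|\hat\Sigma\|\le2n$, the second derivative of $t\mapsto\Phi(A+t(A'-A))$ is at most $4n^2$ in absolute value on $[0,1]$. The step $t=1/(8n^3)$ thus increases $\Phi$ by at least $1/(32n^4)$. Finally, $\Phi(0)=0$ and $\Phi(A)\le\langle A,\hat\Sigma\rangle\le1$. Starting from $A=0$, step 2 ends after at most $32n^4$ updates. ∎

## F Proofs of the corollaries

We use the inequality $\Lambda(tx)\le(1+\log t)\Lambda(x)$, valid for $t\ge1$.

*Corollary 1.* For either weight,
$$\rho_\kappa(a)\le\rho(a/2)+\kappa(a/2)\le C_{\ell,M}(1+a)^{-\ell}.$$
Theorem 2 then gives (i).

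For (ii), put $s=2(1+a)$. Let $U$ be independent of $Z$, equal to $\pm s$ with probability $s^{-\ell}/2$ each, and zero otherwise. Set $\xi=(Z+U)/\sigma$, where $\sigma^2=1+s^{2-\ell}\in[1,2]$. This noise satisfies Assumption 4 with $F=4$, and $(\mathbf E|\xi|^\ell)^{1/\ell}\le\sqrt\ell+1$. It also satisfies $\rho(a)\ge s^{-\ell}/2$. Apply Theorem 1 and Remark 2. ∎

*Corollary 2.* For Gaussian noise and $x\ge0$,
$$\frac{c\,e^{-x^2/2}}{1+x}\le\rho(x)\le e^{-x^2/2}.$$
If $a\ge a_*+\tau^{-1/2}$, then $\rho_\kappa(a)\le\rho(a_*)\le\varepsilon$.

If $a\le a_*-1$, put $D=a_*^2-a^2$, and note that $D\ge a_*$. For small $\varepsilon$,
$$\Lambda(\rho(a))\ge\frac D2-\log(Ca_*)\ge\frac D4,\qquad\Lambda(\rho_\kappa(a))\le C+\frac D2+\frac{a_*}{\sqrt\tau}\le CD .$$
In both cases, Theorems 1 and 2 and Remark 2 give the result. ∎
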